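\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dT}[1]{|#1|_{\mathbb{T}}}
\newcommand{\law}{\stackrel{\cal L}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The best filters for estimating the Hurst exponent of the discretely observed fractional Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hurst exponent $H$ of the fractional Ornstein-Uhlenbeck process is commonly estimated from the ratio of the quadratic variations along a filter and along its dilation by $2$. This paper determines, for every $H\in(0,1)$, the infimum of the asymptotic variance over all filters. It always exceeds the Cram\'er-Rao bound, but the efficiency it gives is above $99\%$ at $H=\frac12$, against $21\%$ and $32\%$ for the usual filters, and tends to about $1-1.2\cdot10^{-21}$ as $H\to0$. A log-regression on several filters and dilations can approach the Cram\'er-Rao bound if and only if it uses at least two filters and its dilations are not all powers of one integer.
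\end{abstract}

\section{Introduction}

Estimation of the Hurst exponent by generalized quadratic variations goes back to \cite{IL,KW} and was developed for the fractional Brownian motion in \cite{Co01}. The observations are passed through a finite filter $\ba$ and through its dilations $\ba^m$. The resulting sums of squares $V_{N,\ba^m}$ grow like $m^{2H}$, and $H$ is read from this growth. For the fractional Ornstein-Uhlenbeck process (fOU)
$$dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t,$$
Brouste and Iacus \cite{BI} base the estimation of all three parameters on
\begin{equation}\label{eq:BI}
\widehat H_N=\frac12\log_2\frac{V_{N,\ba^2}}{V_{N,\ba}}.
\end{equation}
Any filter of order at least $2$ is allowed in their theorem. In their software the filter is an argument left to the user, with a Daubechies filter as the default. We ask how good \eqref{eq:BI} becomes when this argument is chosen as well as possible.

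The benchmark is the Cram\'er-Rao bound for the fractional Gaussian noise with unknown scale, established at high frequency in \cite{BF}. It is reached by likelihood methods: exact and Whittle estimators \cite{Da,FT}, and one-step corrections \cite{BSV}. For estimators based on variations, earlier work optimizes the weights for given filters, by generalized least squares \cite{KW} or by the generalized method of moments \cite{BV}, or compares a few filters numerically \cite{Co01,Co08}. For the estimation of the scale when $H$ is known, the questions of the optimal filter and of efficient combinations of filters are raised in \cite{ABLN} and studied there by simulation.

We know of no result on the optimum over all filters for the estimation of $H$. We obtain the following ones.
\begin{itemize}
\item The infimum of the asymptotic variance of \eqref{eq:BI} is $1/I_2(H)$, where $I_2(H)$ is the information left on $H$ when the spectral density is known only up to a factor invariant under $\xi\mapsto2\xi$ (Theorem \ref{thm:best}).
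\item For every $H$ this is strictly above the Cram\'er-Rao bound. With one filter, a gap remains for every fixed finite set of dilations, whatever the filter and the weights. Two filters, one dilated by $2$ and the other by $3$, close the gap (Theorem \ref{thm:design}).
\item These infima can be approached without knowing $H$ (Theorem \ref{thm:plug}).
\item The gain over the usual filters is large. At $H=\frac12$ the variance of the default estimator of \cite{BI} can be divided by $3$. As $H\to0$, every fixed filter has efficiency of order $H$, whereas the best efficiency tends to an explicit constant extremely close to $1$ (Theorems \ref{thm:all}--\ref{thm:rough}).
\end{itemize}

Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:est} solves the optimization problems. Section \ref{sec:perf} evaluates the optimum for \eqref{eq:BI} and compares it with the filters in use.

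\section{Model specification}\label{sec:model}

Let $W^H$ be a standard fractional Brownian motion and let
$$Y_t=y_0-\lambda\int_0^tY_s\,ds+\sigma W_t^H,\qquad t\ge0,$$
with unknown $\lambda\ge0$, $\sigma>0$ and $H\in(0,1)$. We observe $X_i=Y_{i\Delta_N}$ for $0\le i\le N$, and we assume throughout that
$$N\Delta_N^4\longrightarrow0 .$$
The horizon $N\Delta_N$ may be bounded or not. Convergence in law is written $\law$.

Put $\alpha=1+2H$ and
$$F(x)=\sum_{k\in\Z}|x+2\pi k|^{-\alpha},\qquad p(\xi)=\frac{|\xi|^{-\alpha}}{F(\xi)}\le\min\big(1,(\pi/|\xi|)^\alpha\big).$$
Let $E$ be the Hilbert space of real, even, $2\pi$-periodic, locally square integrable functions, with $\ip{f}{g}=\frac1{2\pi}\int_{-\pi}^\pi fg$. The bracket is extended bilinearly to complex functions. We write $\dT{x}$ for the distance from $x$ to $2\pi\Z$. For a function $\phi$ on $(0,\infty)$, its average over aliased frequencies is
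$$S\phi(x)=\sum_{k\in\Z}p(x+2\pi k)\,\phi(|x+2\pi k|).$$
The weights sum to $1$. Hence $Sf=f$ for $f\in E$, and by Jensen's inequality
\begin{equation}\label{eq:jensen}
\|S\phi\|^2\le\frac1\pi\int_0^\infty|\phi(\xi)|^2p(\xi)\,d\xi .
\end{equation}

The spectral density of the fractional Gaussian noise is proportional to $(1-\cos x)F(x)$. Set
$$v=S(\log)=-\tfrac12\,\partial_H\log F,\qquad r=v-\ip{v}{1},\qquad I(H)=2\|r\|^2 .$$
Then $I(H)$ is the Fisher information per observation on $H$ when $\sigma$ is unknown and $\lambda=0$. In that model, with $\inf_NN\Delta_N>0$, the local asymptotic minimax risk for $N(\widehat H_N-H)^2$ is at least $1/I(H)$ \cite[Section 4.1]{BF}. The limit variances below do not depend on $\lambda$ or $\sigma$. We call $1/I(H)$ the Cram\'er-Rao bound, and we say that an estimator with limit variance $\Sigma$ has \emph{efficiency} $1/(I(H)\Sigma)$.

\section{Estimation procedure}\label{sec:est}

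\subsection{Log-regression estimators and their asymptotic variance}

A filter of order $L$ is a real vector $\ba=(a_0,\dots,a_K)$ such that $\ba(z)=\sum_ka_kz^k$ has a zero of order $L$ at $z=1$. All filters below have order $L\ge2$; their normalization plays no role. The dilation $\ba^m$ is the filter with polynomial $\ba(z^m)$. Let
$$V_{N,\ba}=\sum_{i=0}^{N-K}\Big(\sum_{k=0}^Ka_kX_{i+k}\Big)^2,\qquad g_\ba(x)=|\ba(e^{ix})|^2,\qquad \mu_\ba=\ip{g_\ba F}{1},\qquad u_\ba=\frac{g_\ba F}{\mu_\ba}.$$
The function $u_\ba$ is bounded, because $g_\ba(x)=O(x^4)$.

A \emph{design} is a list $\mathcal M_1,\dots,\mathcal M_J$ of finite sets of positive integers, each containing $1$ and at least one other element. Given filters $\ba_1,\dots,\ba_J$ and real weights with
\begin{equation}\label{eq:w}
\sum_{m\in\mathcal M_j}w_{j,m}=0\quad(1\le j\le J),\qquad\sum_{j=1}^J\sum_{m\in\mathcal M_j}w_{j,m}\log m=1,
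\end{equation}
we consider
\begin{equation}\label{eq:est}
\widehat H_N=\frac12\sum_{j=1}^J\sum_{m\in\mathcal M_j}w_{j,m}\log V_{N,\ba_j^m}.
\end{equation}
The case $J=1$ covers the least squares estimators of \cite{KW,Co01}. The design $\{1,m\}$ gives
$$\widehat H_N(\ba,m)=\frac1{2\log m}\log\frac{V_{N,\ba^m}}{V_{N,\ba}},$$
which is \eqref{eq:BI} for $m=2$.

Dilation acts on $E$ as follows. With $y_l=(x+2\pi l)/m$ we have $\sum_{l=0}^{m-1}F(y_l)=m^\alpha F(x)$. Therefore
$$A_mu(x)=m^{-2H}\frac{F(x)}{F(mx)}\,u(mx),\qquad P_mf(x)=\sum_{l=0}^{m-1}\frac{F(y_l)}{m^\alpha F(x)}\,f(y_l)$$
are bounded operators on $E$, adjoint to each other, and $P_m$ is a Markov operator. Substituting the definition of $S$ gives
\begin{equation}\label{eq:inter}
P_mS\phi=S\big(\phi(\cdot/m)\big),\qquad\mbox{in particular}\qquad P_m1=1,\quad P_mv=v-\log m .
\end{equation}
Since $A_m(g_\ba F)=m^{-2H}g_{\ba^m}F$, it follows that $\mu_{\ba^m}=m^{2H}\mu_\ba$ and $u_{\ba^m}=A_mu_\ba$.

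Asymptotic normality of such estimators is classical \cite{IL,KW,Co01,BI}. We include a proof to obtain the variance in the form we need, under our condition on the mesh.

\begin{thm}\label{thm:clt}
The estimator \eqref{eq:est} satisfies $\sqrt N(\widehat H_N-H)\law{\cal N}(0,\Sigma)$, where
\begin{equation}\label{eq:var}
\Sigma=\frac12\|\psi\|^2=\frac1{I(H)}+\frac12\Big\|\psi-\frac r{\|r\|^2}\Big\|^2,\qquad\psi=-\sum_{j,m}w_{j,m}A_mu_{\ba_j}.
\end{equation}
\end{thm}

\begin{proof}
Divide the observations by $\sigma\Delta_N^H\sqrt{C_H}$, where $C_H=\Gamma(2H+1)\sin\pi H$. This leaves $\widehat H_N$ unchanged. Put $\eta=\lambda\Delta_N$.

If $\lambda>0$, first replace $Y$ by the stationary solution $Y^\dag$. Its spectral density is $\frac{\sigma^2C_H}{2\pi}|\xi|^{1-2H}/(\lambda^2+\xi^2)$ \cite{CKM}. For all $\lambda\geq0$, the series filtered by $\ba$ and $\bb$ then have cross-covariances
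$$\gamma_\eta(j)=\frac1{2\pi}\int_{-\pi}^\pi e^{ijx}\,\ba(e^{ix})\overline{\bb(e^{ix})}F_\eta(x)\,dx,\qquad F_\eta(x)=\sum_{k\in\Z}\frac{|x+2\pi k|^{2-\alpha}}{\eta^2+(x+2\pi k)^2}.$$
On $[-\pi,\pi]$ we have $0\le F-F_\eta\le\min(1,\eta^2x^{-2})F$, and $x^{-2}g_\ba F=O(|x|^{1-2H})$ is integrable. Thus
$$\mathbf EV_{N,\ba}/N=\mu_\ba+O(\eta^2+N^{-1})=\mu_\ba+o(N^{-1/2}).$$
Also $\gamma_\eta\to\gamma_0$ in $\ell^2(\Z)$, so by Parseval's identity
$$N^{-1}\mathrm{Cov}(V_{N,\ba},V_{N,\bb})\longrightarrow2\sum_j\gamma_0(j)^2=2\ip{g_\ba F}{g_\bb F}.$$
A fixed linear combination of variations is a quadratic form, of bounded operator norm, in the second differences of the observations. These have uniformly bounded spectral densities. After centering, the combination is therefore $\sum_i\nu_i(Z_i^2-1)$, with independent standard Gaussian $Z_i$ and $\max_i|\nu_i|=O(1)$. By Lyapunov's theorem, the variables $\sqrt N\log(V_{N,\ba}/(N\mu_\ba))$ converge jointly to a centered Gaussian family with covariance $2\ip{u_\ba}{u_\bb}$.

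Next, $Y_t-Y_t^\dag=e^{-\lambda t}(y_0-Y_0^\dag)$. After normalization and filtering, this difference has sum of squares $O_p(\Delta_N^{-2H}\eta^4\sum_ie^{-2\eta i})=O_p(\Delta_N^{3-2H})$. By the Cauchy-Schwarz inequality it changes $V_{N,\ba}$ by $o_p(\sqrt N)$.

The limit law, with $\Sigma=\frac12\|\psi\|^2$, now follows from \eqref{eq:w} and $\mu_{\ba^m}=m^{2H}\mu_\ba$. Finally \eqref{eq:w} and \eqref{eq:inter} give $\ip\psi1=0$ and $\ip\psi v=1$. So $\ip\psi r=1$, which gives the second expression for $\Sigma$.
\end{proof}

\begin{remark}
The plug-in estimator of $\sigma$ solves $V_{N,\ba}=N\sigma^2\Delta_N^{2H}C_H\mu_\ba$ at $H=\widehat H_N$. It satisfies $\log(\widehat\sigma_N/\sigma)=(\widehat H_N-H)\log(1/\Delta_N)+O_p(N^{-1/2})$. Minimizing $\Sigma$ therefore optimizes the estimation of $\sigma$ as well.
\end{remark}

\subsection{The best filter for a single dilation}

Let $\Sigma_m(\ba)$ be the limit variance of $\widehat H_N(\ba,m)$. By Theorem \ref{thm:clt},
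$$\Sigma_m(\ba)=\mathcal R_m(g_\ba F),\qquad\mbox{where}\qquad\mathcal R_m(u)=\frac{\|(1-A_m)u\|^2}{2(\log m)^2\ip u1^2}.$$
Let $\mathcal P_m$ be the space of real, locally square integrable $\phi$ on $(0,\infty)$ with $\phi(m\xi)=\phi(\xi)$, and put
\begin{equation}\label{eq:Im}
I_m(H)=2\inf_{\phi\in\mathcal P_m}\|v-S\phi\|^2 .
\end{equation}
To interpret this quantity, replace $|\xi|^{-\alpha}$ by $e^{t\phi(|\xi|)}|\xi|^{-\alpha}$ in $F$, with $\phi\in\mathcal P_m$ bounded. The driving process is then only semi-selfsimilar in the sense of \cite{MS}, and $\partial_t\log F=S\phi$ at $t=0$. So $I_m(H)$ is Whittle's information on $H$ when $\phi$ is a nuisance parameter.

The operator $P_m$ is a transfer operator of the kind used in wavelet theory, where it is familiar that fixed points arise by periodization \cite{Jo,Du}. We need all the fixed points in $L^2$ and give a direct argument.

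\begin{lemma}\label{lem:ker}
We have $\ker(1-P_m)=S\mathcal P_m$. If $\log m/\log n$ is irrational, then $\ker(1-P_m)\cap\ker(1-P_n)$ consists of the constants.
\end{lemma}

\begin{proof}
One inclusion follows from \eqref{eq:jensen} and \eqref{eq:inter}. Conversely, let $P_mf=f$ and write $f_t(\xi)=f(t\xi)$. At the point $my$, the equation reads
$$f(my)-f(y)=\sum_{l=1}^{m-1}\frac{F(y+2\pi l/m)}{F(y)}\big(f(y+2\pi l/m)-f(my)\big).$$
The ratios are $O(y^\alpha)$ as $y\downarrow0$. Hence, for every compact $B\subset(0,\infty)$,
\begin{equation}\label{eq:small}
\|f_{mt}-f_t\|_{L^2(B)}=O(t^{\alpha-1/2})\qquad(t\downarrow0).
\end{equation}
So $f_{m^{-j}}$ converges locally in $L^2$, as $j\to\infty$, to some $\phi\in\mathcal P_m$. This convergence and the periodicity of $f$ show that the norms $\|f_{m^i}\|_{L^2(1,m)}$, $i\in\Z$, are bounded. By dominated convergence,
$$\int_0^\infty|f_{m^{-j}}-\phi|^2p\le C\sum_{i\in\Z}\min(m^i,m^{-2Hi})\,\|f_{m^{i-j}}-\phi\|^2_{L^2(1,m)}\longrightarrow0 .$$
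Since $f=P_m^jSf=Sf_{m^{-j}}$, inequality \eqref{eq:jensen} gives $f=S\phi$.

If also $P_nf=f$, apply \eqref{eq:small} with $n$ in place of $m$, along $t=m^{-j}$. This gives $\phi(n\xi)=\phi(\xi)$. Then $\phi\circ\exp$ has two incommensurable periods and is almost everywhere constant.
\end{proof}

\begin{lemma}\label{lem:dense}
Fix $L\ge2$. Every nonnegative $u\in E$ is a limit in $E$ of functions $g_\ba F$, where $\ba$ has order $L$ and $g_\ba=(2-2\cos x)^LQ$ with $Q$ a strictly positive cosine polynomial.
\end{lemma}

\begin{proof}
We may assume that $u$ is continuous and vanishes near $2\pi\Z$. Then $u/((2-2\cos x)^LF)$ is continuous and nonnegative, hence a uniform limit of strictly positive cosine polynomials $Q$. The function $(2-2\cos x)^LF$ is bounded. By the Fej\'er-Riesz theorem, $Q(x)=|q(e^{ix})|^2$ for a real polynomial $q$. Take $\ba(z)=(1-z)^Lq(z)$.
\end{proof}

\begin{thm}\label{thm:best}
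For all $H\in(0,1)$, $m\ge2$ and $L\ge2$,
$$\inf_{\ba\ \mathrm{of\ order}\ L}\Sigma_m(\ba)=\inf_{u\in E,\ \ip u1\ne0}\mathcal R_m(u)=\frac1{I_m(H)}.$$
No filter attains the infimum. The function $I_m$ is positive and continuous on $(0,1)$.
\end{thm}

\begin{proof}
The closure of the range of $1-A_m$ is $\ker(1-P_m)^\perp$. Let $r_m$ be the orthogonal projection of $v$ on this space. By Lemma \ref{lem:ker}, $I_m(H)=2\|r_m\|^2$, and $r_m\ne0$ because $P_mv\ne v$. For $u\in E$, \eqref{eq:inter} gives
\begin{equation}\label{eq:dual}
\ip u1\log m=\ip{(1-A_m)u}{v}=\ip{(1-A_m)u}{r_m}.
\end{equation}
By the Cauchy-Schwarz inequality, $\mathcal R_m(u)\ge1/I_m(H)$. Equality holds in the limit along any sequence with $(1-A_m)u\to r_m$. This proves the second identity.

Filters produce only nonnegative $u$, but this constraint costs nothing, by the contraction argument usual for Dirichlet forms. Indeed $A_m|u|=|A_mu|$, so $|(1-A_m)|u||\le|(1-A_m)u|$ pointwise, and $\mathcal R_m(|u|)\le\mathcal R_m(u)$. Lemma \ref{lem:dense} now gives the first identity.

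If a filter attained the infimum, $r_m$ would be proportional to the bounded function $(1-A_m)u_\ba$. But $P_m^jr_m=r_m-j\log m$ for all $j$, and $P_m$ is Markov, so $r_m$ is unbounded.

Finally, $I_m$ is the supremum of the continuous functions $H\mapsto1/\Sigma_m(\ba)$. It is also the infimum of the continuous functions $H\mapsto2\|v-S\phi\|^2$, with $\phi\in\mathcal P_m$ bounded. It is thus both lower and upper semicontinuous.
\end{proof}

\begin{remark}
The optimum does not depend on the order $L$, so insensitivity to polynomial trends of any given degree does not raise the infimum. For a given length, finding the best filter is a convex problem: minimize $\|(1-A_m)(gF)\|^2$ over the cosine polynomials $g\ge0$ of the given degree with $g(x)=O(x^{2L})$ and $\ip{gF}1=1$, and then factor $g$.
\end{remark}

\subsection{Designs that approach the Cram\'er-Rao bound}

Let $\Omega=\{s\in\mathbb C:|\mathrm{Re}\,s|<\min(H,1-H)\}$. For $s\in\Omega$ put
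$$v_s=S(\xi\mapsto\xi^s),\qquad M(s)=\ip r{v_s}.$$
By \eqref{eq:jensen}, $s\mapsto v_s$ is continuous in $L^2$, and by \eqref{eq:inter}, $P_mv_s=m^{-s}v_s$. The obstruction to efficiency is the following lemma. Its last step uses Bohr's classical passage from vertical translates of a Dirichlet series to multiplicative characters.

\begin{lemma}\label{lem:zero}
Let $D(s)=\sum_{m=1}^{m_0}w_mm^{-s}$ be a nonzero Dirichlet polynomial with $D(0)=0$. There is $s\in\Omega$ such that $D(s)=0$ and $M(s)\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the cosine coefficients $h_k$ of $h=r/F$ are eventually nonzero and of one sign.} The function $h$ is smooth outside $2\pi\Z$. Near $0$ we have $F=|x|^{-\alpha}+G_0$ and $vF=|x|^{-\alpha}\log|x|+G_1$, with $G_0,G_1$ smooth. Writing $\bar v=\ip v1$, we get for small $x>0$
$$h(x)=\frac{x^\alpha(\log x-\bar v)+x^{2\alpha}(G_1-\bar vG_0)}{(1+x^\alpha G_0)^2}=x^\alpha(\log x-\bar v)+\rho(x).$$
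Since $2\alpha>\alpha+1$, we have $\rho^{(j)}(x)=O(x^{\alpha+1-j})$ for all $j$. The contribution of $\rho$ to $h_k$ is $O(k^{-2-\alpha})$: cut smoothly at $x\approx1/k$ and integrate the outer part by parts five times.

For the main term we use a standard formula \cite{Li}. If $\zeta$ is smooth, compactly supported and equal to $1$ near $0$, then for every $j$
$$\frac2\pi\int_0^\infty\zeta(x)x^\alpha\cos kx\,dx=\tau(\alpha)k^{-1-\alpha}+O(k^{-j}),\qquad\tau(\alpha)=-\frac2\pi\Gamma(\alpha+1)\sin\frac{\pi\alpha}2,$$
and the formula for $x^\alpha\log x$ is obtained by differentiating in $\alpha$. Therefore
$$h_k=k^{-1-\alpha}\big(\tau'(\alpha)-\tau(\alpha)(\log k+\bar v)\big)+O(k^{-2-\alpha}).$$
On $(1,3)$, $\tau$ vanishes only at $2$, and $\tau'(2)=2$. This proves the claim. It also shows that $k^{2H}h_k=O(k^{-2}\log k)$.

\emph{Step 2: a Dirichlet series for $M$.} Unfolding the sum in $S$ gives $M(s)=\frac1\pi\int_0^\infty h(\xi)\xi^{s-\alpha}d\xi$. Since $h(0)=0$, we have $h(\xi)=\sum_{k\ge1}h_k(\cos k\xi-1)$. For $s\in\Omega$, $-2<\mathrm{Re}\,s-2H<0$, so we may integrate term by term. For nonreal $s\in\Omega$ this gives
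\begin{equation}\label{eq:mellin}
M(s)=\frac1\pi\,\Gamma(s-2H)\cos\frac{\pi(s-2H)}2\;Z(s),\qquad Z(s)=\sum_{k\ge1}h_kk^{2H-s}.
\end{equation}
The series converges absolutely for $\mathrm{Re}\,s>-1$, and the factor in front of $Z$ has no nonreal zero.

\emph{Step 3: conclusion.} Suppose that $M$ vanishes at every zero of $D$ in $\Omega$. Let $\chi$ be a completely multiplicative function of modulus $1$ with $\chi(\ell)=1$ for all primes $\ell\le m_0$. By Kronecker's theorem there are $t_j\to\infty$ with $k^{-it_j}\to\chi(k)$ for every $k$. Then $D(s+it_j)\to D(s)$ locally uniformly. By Hurwitz's theorem there are $s_j\to0$ with $D(s_j+it_j)=0$ for large $j$. Thus $Z(s_j+it_j)=0$, and by dominated convergence
$$\sum_{k\ge1}h_kk^{2H}\chi(k)=0 .$$
Now let the values of $\chi$ at the primes above $m_0$ be independent and uniform on the unit circle. Multiply by $\overline{\chi(\ell)}$, for one such prime $\ell$, and take expectations. We get $\sum_dh_{\ell d}(\ell d)^{2H}=0$, where $d$ runs over the positive integers with no prime factor above $m_0$. For large $\ell$ this contradicts Step 1.
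\end{proof}

\begin{thm}\label{thm:design}
Fix $H\in(0,1)$, $L\ge2$ and a design $\mathcal M_1,\dots,\mathcal M_J$. The infimum of $\Sigma$ over all filters of order $L$ and all weights \eqref{eq:w} equals $1/I(H)$ if and only if $J\ge2$ and the elements of $\bigcup_j\mathcal M_j$ are not all powers of one integer. In particular,
$$I_m(H)<I(H)\qquad\mbox{for all }m\ge2 .$$
When $\log m/\log n$ is irrational, the bound $1/I(H)$ is approached by the estimators
\begin{equation}\label{eq:two}
(1+\theta)\,\widehat H_N(\ba,m)-\theta\,\widehat H_N(\bb,n),\qquad\theta>0 .
\end{equation}
\end{thm}

\begin{proof}
\emph{One filter.} Let $J=1$ and $D_w(s)=\sum_mw_{1,m}m^{-s}$. Then $\ip\psi{v_s}=-D_w(s)\ip{u_{\ba_1}}{v_s}$. At any zero $s\in\Omega$ of $D_w$, \eqref{eq:var} and the Cauchy-Schwarz inequality give, for every filter,
\begin{equation}\label{eq:gap}
\Sigma-\frac1{I(H)}\ge\frac{|M(s)|^2}{2\|r\|^4\|v_s\|^2}.
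\end{equation}
The zeros of $D_w$ depend only on the direction of $w$, so let $w$ range over the unit sphere of the hyperplane $\sum_mw_{1,m}=0$. For each such $w$, Lemma \ref{lem:zero} gives a zero of $D_w$ and a disc around it on which the right side of \eqref{eq:gap} is bounded away from $0$. By Hurwitz's theorem, $D_{w'}$ has a zero in this disc for all $w'$ near $w$. The sphere is compact, so $\inf\Sigma>1/I(H)$. For the design $\{1,m\}$, Theorem \ref{thm:best} turns this into $I_m(H)<I(H)$.

\emph{Powers of one integer $m$.} Since $P_{m^i}=P_m^i$, the function $\psi$ is orthogonal to $\ker(1-P_m)$. Hence $\ip\psi{r_m}=\ip\psi v=1$ and $\Sigma\ge1/I_m(H)>1/I(H)$.

\emph{The remaining designs.} Having commensurable logarithms is an equivalence relation on the integers $\ge2$, and each class consists of the powers of one integer. So there are $m,n\ge2$, in sets $\mathcal M_i$ and $\mathcal M_j$ with $i\neq j$, such that $\log m/\log n$ is irrational. It suffices to treat \eqref{eq:two}.

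Put $T_mg(x)=g(x)-m^{-2H}g(mx)$, so that $(1-A_m)(gF)=F\,T_mg$. By Lemma \ref{lem:ker}, the sum of the ranges of $1-A_m$ and $1-A_n$ is dense in the orthogonal complement of the constants, which contains $r$. Given $\varepsilon>0$, we can therefore find $\delta\in(0,\pi)$ and continuous $g_1,g_2\in E$, vanishing for $\dT x\le\delta$, such that
\begin{equation}\label{eq:approx}
\|F\,(T_mg_1-T_ng_2)-r\|<\varepsilon .
\end{equation}

We now make $g_1$ and $g_2$ nonnegative. Let $g_0(x)=\min(\dT x,\delta)^{2H}$. Then $T_mg_0\ge0$ everywhere, $T_mg_0=0$ for $\dT x\le\delta/m$, and $T_mg_0\ge(1-m^{-2H})\delta^{2H}$ for $\dT x\ge\delta$. The same holds for $n$. For large $C$, the functions
$$g_1+C\,T_ng_0\qquad\mbox{and}\qquad g_2+C\,T_mg_0$$
are nonnegative and vanish near $2\pi\Z$. They still satisfy \eqref{eq:approx}, because $T_m$ and $T_n$ commute.

By Lemma \ref{lem:dense}, there are filters of order $L$ for which $\widetilde\psi=F(T_mg_\ba-T_ng_\bb)$ satisfies $\|\widetilde\psi-r\|<\varepsilon$. By \eqref{eq:dual},
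$$\ip{\widetilde\psi}{v}=\mu_\ba\log m-\mu_\bb\log n,$$
and this number tends to $\|r\|^2>0$ as $\varepsilon\to0$. Take $\theta=\mu_\bb\log n/\ip{\widetilde\psi}v$. The estimator \eqref{eq:two} then has $\psi=\widetilde\psi/\ip{\widetilde\psi}v$, which tends to $r/\|r\|^2$. We conclude by \eqref{eq:var}.
\end{proof}

\subsection{Plug-in choice of the filters when $H$ is unknown}

The filters found above depend on $H$. Let $\mathcal K\subset(0,1)$ be a compact interval, and let $\widetilde H_N$ be an estimator with values in $\mathcal K$ that is consistent for $H\in\mathcal K$. One may take \eqref{eq:BI} with any filter, truncated to $\mathcal K$ and computed on the same data.

\begin{thm}\label{thm:plug}
Let $\varepsilon>0$. There are filters $\ba(H),\bb(H),\bc(H)$ of a fixed length and a number $\theta(H)>0$, all continuous in $H\in\mathcal K$, with the following property. For every $H\in\mathcal K$, the estimators
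$$\widehat H_N(\bc(\widetilde H_N),2)\quad\mbox{and}\quad\big(1+\theta(\widetilde H_N)\big)\widehat H_N(\ba(\widetilde H_N),2)-\theta(\widetilde H_N)\,\widehat H_N(\bb(\widetilde H_N),3)$$
are asymptotically Gaussian around $H$ at rate $\sqrt N$, with limit variances at most $(1+\varepsilon)/I_2(H)$ and $(1+\varepsilon)/I(H)$ respectively.
\end{thm}

\begin{proof}
For the second estimator, consider the condition
$$\|F\,(T_2g_\ba-T_3g_\bb)\|<\Big(\frac{2(1+\varepsilon)}{I(H)}\Big)^{1/2}\big(\ip{g_\ba F}1\log2-\ip{g_\bb F}1\log3\big).$$
With $\theta$ as in the previous proof, it implies $\Sigma<(1+\varepsilon)/I(H)$. For each $H$, it holds for some filters of the form given in Lemma \ref{lem:dense}. The condition is open in $H$ and convex in $(g_\ba,g_\bb)$. A finite partition of unity on $\mathcal K$ thus gives solutions of the form $(2-2\cos x)^LQ_H$, where $Q_H>0$ has bounded degree and is continuous in $H$. The Fej\'er-Riesz factor of $Q_H$ that is positive at $0$ and has no zero in the closed unit disc is continuous in $H$. Padding with zeros gives $\ba(H)$ and $\bb(H)$. The construction of $\bc(H)$ is the same, using the continuity of $I_2$.

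By the proof of Theorem \ref{thm:clt} and polarization,
$$\sqrt N\Big(\frac{V_{N,\ba^m}}{N\sigma^2C_H(m\Delta_N)^{2H}}-\mu_\ba\Big)$$
is a quadratic form in $\ba$ with tight coefficients, on the space of filters of the given length and order at least $2$. The quadratic form $\mu_\ba$ is positive definite. Hence, uniformly in $\ba\ne0$,
$$\sqrt N\big(\widehat H_N(\ba,m)-H\big)=U_{N,m}(\ba)/\mu_\ba+o_p(1),$$
where $U_{N,m}$ is a quadratic form with tight coefficients. Replacing $H$ by $\widetilde H_N$ in $\ba,\bb,\bc,\theta$ therefore changes the estimators by $o_p(N^{-1/2})$.
\end{proof}

\section{Performance of the best filter}\label{sec:perf}

We return to the estimator \eqref{eq:BI}. By Theorems \ref{thm:best} and \ref{thm:design}, the supremum of its efficiency over all filters is the continuous function
$$e(H)=I_2(H)/I(H)<1 .$$

\subsection{A bound for all values of the Hurst exponent}

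\begin{thm}\label{thm:all}
For every $H\in(0,1)$, $\ \inf_\ba\Sigma_2(\ba)\le(2\log2)^{-2}<0.521$.
\end{thm}

\begin{proof}
Let $u(x)=j$ for $\pi2^{-j}<\dT x\le\pi2^{1-j}$, $j\ge1$, so that $\ip u1=2$. For $0<y<\pi/2$ put $G=u(2y)$ and $q=F(\pi-y)/(F(y)+F(\pi-y))$. The function $F$ is convex on $(0,2\pi)$ and symmetric about $\pi$, so $q\le\frac12$. The values of $(1-A_2)u$ at $y$ and $\pi-y$ are $1-G+2qG$ and $1-2qG$. The sum of their squares is
$$(G-1)^2+1-4q(1-2q)G^2\le(G-1)^2+1 .$$
Thus $\|(1-A_2)u\|^2\le\frac12\sum_{j\ge1}2^{-j}((j-1)^2+1)=2$. Apply Theorem \ref{thm:best}.
\end{proof}

For comparison, the Monte-Carlo standard deviations in \cite[Table 1]{BI}, for $N=1000$ and $H=0.5$, $0.7$, $0.9$, correspond to normalized variances between $0.96$ and $1.23$.

\subsection{Comparison with the usual filters at $H=\frac12$}

\begin{thm}\label{thm:half}
We have $2.596<I(\frac12)<2.598$ and $0<I(\frac12)-I_2(\frac12)<0.025$. Consequently $0.99<e(H)<1$ for all $H$ in a neighborhood of $\frac12$.
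\end{thm}

\begin{proof}
\emph{The information.} Here $F=1/(2-2\cos x)$. Differentiating the correlations of the fractional Gaussian noise at $H=\frac12$ gives
$$r(x)=-\sum_{k\ge1}d_k\cos kx,\qquad d_k=(k+1)\log(k+1)-2k\log k+(k-1)\log(k-1).$$
So $I(\frac12)=\sum d_k^2$. The first five values of $d_k$ are $1.38629$, $0.52325$, $0.33980$, $0.25267$, $0.20136$, and their squares sum to $2.4154\ldots$ Since $d_k=\int_{-1}^1(1-|t|)(k+t)^{-1}dt$, Jensen's inequality gives $k^{-2}\le d_k^2\le-\log(1-k^{-2})$ for $k\geq2$. Thus $0.1813<\sum_{k\ge6}d_k^2<0.1824$, which proves the first claim.

The constants belong to $\mathcal P_2$, so
\begin{equation}\label{eq:loss}
I(\tfrac12)-I_2(\tfrac12)=2\sup_{\phi\in\mathcal P_2,\ \phi\neq0}\frac{\ip r{S\phi}^2}{\|S\phi\|^2}.
\end{equation}
Expand $\phi(\xi)=\sum_{j\in\Z}\phi_j\xi^{it_j}$, with $t_j=2\pi j/\log2$, and normalize by $\sum|\phi_j|^2=1$.

\emph{The numerator.} With $d_0=0$, the coefficients in \eqref{eq:mellin} are $h_k=d_{k-1}-2d_k+d_{k+1}$. Telescoping gives $\sum_kkh_k=0$. For $k\ge2$, $h_k$ is a fourth difference of $t\log t$, hence positive. Since $k^{-it_j}=1$ for $k=1,2,4$,
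$$|Z(it_j)|=\Big|\sum_kkh_k(k^{-it_j}-1)\Big|\le-2(h_1+2h_2+4h_4)=1.493\ldots<1.5 .$$
By \eqref{eq:mellin} and $|\Gamma(it)|^2=\pi/(t\sinh\pi t)$,
$$|M(it)|^2=\frac{\tanh(\pi t/2)}{2\pi t(1+t^2)}\,|Z(it)|^2 .$$
As $M(0)=0$, we obtain
$$\ip r{S\phi}^2\le\sum_{j\ne0}|M(it_j)|^2\le\frac{1.5^2}{\pi t_1^3}\sum_{j\ge1}j^{-3}<0.00116 .$$

\emph{The denominator.} Put $b=\pi/2$ and $\nu^2=\int_0^b\phi^2$. Then $\int_{2^jb}^{2^{j+1}b}\phi^2=2^j\nu^2$ for all $j$, and the normalization gives $\nu^2\ge b\log2$. For $0<x<b$ we have $p(x)\ge8/\pi^2>0.81$ and
$$\frac{S\phi(x)}{p(x)}-\phi(x)=\sum_{k\ne0}\frac{x^2}{(x+2\pi k)^2}\,\phi(|x+2\pi k|).$$
The $k$-th coefficient is at most $l^{-2}$, where $l=|4k+1|$ runs once over the odd integers $\ge3$. For $2^j<l<2^{j+1}$, the ranges of $|x+2\pi k|$ are disjoint subintervals of $(2^jb,2^{j+1}b)$. By convexity, the sum of $l^{-4}$ over such $l$ is at most $\frac12\int_{2^j}^{2^{j+1}}t^{-4}dt=\frac7{48}8^{-j}$. Treat $l=3$ separately and apply the Cauchy-Schwarz inequality for each $j\ge2$. The norm of the right side in $L^2(0,b)$ is then at most
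$$\nu\Big(\frac{\sqrt2}9+\sqrt{\frac7{48}}\sum_{j\ge2}2^{-j}\Big)<0.35\,\nu .$$
Hence $\|S\phi\|^2\ge\pi^{-1}(0.81\cdot0.65)^2\nu^2>0.096$.

So \eqref{eq:loss} is at most $2\cdot0.00116/0.096<0.025$. It is positive by Theorem \ref{thm:design}, and the last claim follows by continuity.
\end{proof}

At $H=\frac12$ the variance of a given filter is a finite sum. Write $u_\ba=1+2\sum_{k\ge1}c_k\cos kx$; the $c_k$ are the autocorrelations of the sequence of partial sums of $\ba$. Set $c_0=1$ and extend $c$ to half-integers by linear interpolation. Since $A_2u(x)=(1+\cos x)u(2x)$,
$$\Sigma_2(\ba)=\frac1{(\log2)^2}\sum_{k\ge1}(c_{k/2}-c_k)^2 .$$
Table \ref{tab} follows from this formula and Theorem \ref{thm:half}. For the Daubechies filter and $N=1000$ it predicts a standard deviation of $0.034$, in agreement with the values $0.035$ and $0.033$ in \cite[Table 1]{BI}. A filter with three nonzero entries already halves the asymptotic variance.

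\begin{table}[ht]\small
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Filter & Nonzero $c_k$, $k\ge1$ & Variance & Efficiency\\
\hline\hline
$(1,-2,1)$ & $c_1=-1/2$ & $1.821$ & $21\%$\\
Daubechies, order $2$ & $c_1=-1/3$, $c_2=-1/6$ & $1.185$ & $32\%$\\
$\ba(z)=20-21z+z^{21}$ & $c_k=-k/420$, $k\le20$ & $0.589$ & $65\%$\\
\hline
Infimum over all filters & & $<0.389$ & $>99\%$\\
Cram\'er-Rao bound & & $0.385$ & $100\%$\\
\hline
\end{tabular}
\caption{Asymptotic variance and efficiency of the estimator \eqref{eq:BI} at $H=\frac12$.}\label{tab}
\end{table}

\subsection{Small values of the Hurst exponent}

For $\phi\in\mathcal P_2$ write $[\phi]=\frac1{\log2}\int_1^2\phi(z)\frac{dz}z$. Let $\omega(z)=z/(1+z)^2$ and, with $t_j=2\pi j/\log 2$ as above,
$$\kappa(z)=\log2\sum_{j\in\Z}\omega(2^jz)=1+2\sum_{j\ge1}\frac{\pi t_j}{\sinh\pi t_j}\cos(t_j\log z).$$
The second expression follows from $\int_0^\infty z^{it}(1+z)^{-2}dz=\pi t/\sinh\pi t$. Note that $\int_0^\infty\phi(z)(1+z)^{-2}dz=[\phi\kappa]$ for $\phi\in\mathcal P_2$.

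\begin{thm}\label{thm:rough}
As $H\to0$, we have $I(H)\sim1/H$, and the efficiency of \eqref{eq:BI} with any fixed filter is of exact order $H$. On the other hand,
$$\lim_{H\to0}e(H)=e_0:=\frac1{[1/\kappa]},\qquad 1-e_0\approx2\Big(\frac{\pi t_1}{\sinh\pi t_1}\Big)^2\approx1.2\cdot10^{-21}.$$
\end{thm}

\begin{proof}
Put $\epsilon=2\pi H$. If $|\phi(\xi)|+|\xi\phi'(\xi)|\le C(1+\log\xi)$ on $[1,\infty)$, comparison of the sum with an integral gives
\begin{equation}\label{eq:sumint}
\sum_{k\ne0}|x+2\pi k|^{-\alpha}\phi(|x+2\pi k|)=\frac1\pi\int_1^\infty\xi^{-\alpha}\phi(\xi)\,d\xi+O(1),
\end{equation}
uniformly in $H$ and $|x|\le\pi$. In particular $F(x)=|x|^{-\alpha}+\epsilon^{-1}+O(1)$. Since $\epsilon^{2H}\to1$, we get for $z>0$
$$\epsilon F(\epsilon z)\to1+\frac1z,\qquad p(\epsilon z)\to\frac1{1+z},\qquad p(\epsilon z)\le\frac C{1+z}\quad(\epsilon z\le\pi).$$
For a fixed filter, $\epsilon Fg_\ba\to g_\ba$ uniformly, and likewise for $\ba^2$. So $\Sigma_2(\ba)$ tends to a positive multiple of $\|g_\ba-g_\ba(2\,\cdot)\|^2$, which is not zero. The claim on fixed filters will thus follow from $I(H)\sim1/H$.

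\emph{Asymptotics of $I$ and upper bound for $I_2$.} Let $\Phi\in\mathcal P_2$ be smooth with $[\Phi]=1$, and let $\Psi(\xi)=2H\log\xi-\Phi(\xi/\epsilon)$. Both $2H\log\xi$ and $\Phi(\xi/\epsilon)$ have integral $1/(2H)+O(1)$ against $\xi^{-\alpha}$ on $[1,\infty)$. By \eqref{eq:sumint},
$$S\Psi(x)=-p(x)\Phi(x/\epsilon)+O\big(H(1+|\log x|)\big),\qquad0<x\le\pi .$$
Therefore $\ip{S\Psi}1=O(H|\log H|)$ and, by dominated convergence,
$$\|S\Psi\|^2\sim\frac\epsilon\pi\int_0^\infty\frac{\Phi(z)^2}{(1+z)^2}\,dz=2H\,[\Phi^2\kappa].$$
For $\Phi=1$ we have $S\Psi=2Hv-1$, which gives $I(H)\sim1/H$. For $\Phi=e_0/\kappa$, definition \eqref{eq:Im} gives $\limsup HI_2(H)\le e_0$.

\emph{Lower bound for $I_2$.} Fix $R\ge2$ and an integer $n\ge1$. Let $\omega_R=\omega\mathbf 1_{[1/R,R]}$, define $\kappa_R$ from $\omega_R$ as $\kappa$ is defined from $\omega$, and put
$$b=\frac{\omega_R\log2}{\kappa_R},\qquad\beta(z)=\sum_{j\ge0}b(2^jz).$$
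Then $\beta=1$ on $(0,1/R)$, $\beta=0$ on $(R,\infty)$, and $\beta(z)-\beta(2z)=b(z)$. Define
$$B_j(x)=\beta\big(2\dT{2^{j-1}x-\pi}/\epsilon\big),\qquad g(x)=1-\beta(\dT x/\epsilon)-\sum_{j=1}^n\Big(1-\frac jn\Big)B_j(x).$$
We have $B_j(2x)=B_{j+1}(x)$ and, for small $\epsilon$, $\beta(\dT{2x}/\epsilon)=\beta(2\dT x/\epsilon)+B_1(x)$. Hence
$$g(x)-g(2x)=-b(\dT x/\epsilon)+\frac1n\sum_{j=1}^nB_j(x).$$
For small $\epsilon$ the $n+1$ terms have disjoint supports. Moreover $\|B_j\|^2=H\int_0^\infty\beta^2$, and $\epsilon F\to1$ uniformly on the support of $B_j$.

Take $u=\epsilon Fg$. Both $g(x)$ and $g(2x)$ vanish for $\dT x<\epsilon/(2R)$, and $\epsilon F$ is uniformly bounded elsewhere. So $\ip u1\to1$ and $(1-A_2)u=\epsilon F\,(g-g(2\,\cdot))+O(H)$ uniformly. It follows that
$$\frac{\|(1-A_2)u\|^2}{2H}\longrightarrow\int_0^\infty b(z)^2\Big(1+\frac1z\Big)^2dz+\frac1{2n}\int_0^\infty\beta^2=(\log2)^2\,[1/\kappa_R]+\frac1{2n}\int_0^\infty\beta^2 .$$
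By Theorem \ref{thm:best}, $1/I_2(H)\le\mathcal R_2(u)$. Letting $H\to0$, then $n\to\infty$, then $R\to\infty$, we obtain $\liminf HI_2(H)\ge e_0$.

The numerical value follows by expanding $1/\kappa$ to second order, since $\pi t_1/\sinh\pi t_1\approx2.44\cdot10^{-11}$.
\end{proof}

\begin{remark}
All the infima are taken after the limit $N\to\infty$. We do not estimate the length needed to come within a given distance of them, and the filters behind Theorem \ref{thm:rough} may be very long. The bound $e(H)>0.99$ is proved near $0$ and near $\frac12$ only; we do not claim it for all $H$.
\end{remark}

\end{document}
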